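\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbf{B}_\chi}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RHi}{\mathcal{RH}_\infty}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\Co}{Co}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Blockwise Phase Robustness Beyond $90^\circ$ and the Scaled Passivity Index for Full-Block Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structured phase index measures the robustness of a multivariable plant to block diagonal perturbations of bounded phase. Its bound applies to the perturbation as a whole, so the numerical ranges of all blocks must share a half-plane. We ask what happens when each block obeys the bound separately. For margins below $90^\circ$ nothing changes.

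We show that above $90^\circ$ the problem becomes one of gain. For a nonsingular frequency response and a structure of full (non-repeated) blocks, a blockwise phase margin of $\pi-\alpha>\pi/2$ forces the optimally scaled relative passivity index, which is a structured singular value, to lie between $\tan(\alpha/2)$ and $28\tan(\alpha/2)$. It also keeps this index below one by an amount depending only on $\alpha$. Neither estimate depends on the number or sizes of the blocks. Under these assumptions, this gives a converse to the classical passage from multiloop disk margins to phase margins.
\end{abstract}

\section{Introduction}

Let a stable linear time-invariant (LTI) plant $G$ be connected in negative feedback with a stable block diagonal perturbation $\Delta$. The blocks of $\Delta$ model separate uncertain components. We wish to know how much phase each component may contribute, at arbitrary gain, before the interconnection $(G,\Delta)$ loses stability.

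The corresponding question for gain is answered by the structured singular value $\mu$ \cite{Doyle,PD}. The norm of a block diagonal matrix is the largest norm of its blocks, so it does not matter whether the bound is placed on $\Delta$ or on each block.

Phase information from the numerical range was added to $\mu$-analysis in \cite{Tits}, and the matrix phases of \cite{Wang} led to the small phase theorem of \cite{Chen}. Woolcock and Schmid \cite{WS} then defined the structured phase index $\psi$, whose supplement $\pi-\psi$ is a phase margin for structured perturbations. They also compared it, on an example, with the relative passivity index $R$, the structured singular value of the scattering matrix. For phase, the placement of the bound does matter. The scalars $e^{2\pi j/3}$, $e^{-2\pi j/3}$ each have phase $120^\circ$ in magnitude, but the diagonal matrix they form has phase index $180^\circ$. The index $\psi$ therefore says nothing about a large lead in one loop combined with a large lag in another. A common half-plane is likewise required in decentralized phase criteria for power systems; see \cite{Liu}.

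Independent phase margins are traditionally deduced from a gain test. A small value of $R$, that is, a large multiloop disk margin, guarantees such margins \cite{Lehtomaki,Seiler}. In a similar spirit, the $\mu$ interaction measure of \cite{GM} certifies that loops may be treated separately. These are sufficient conditions. Known converse results concern other uncertainty classes. In \cite{Ringh}, robustness to arbitrary all-pass factors is shown to imply the existence of a gain-type multiplier. Exact conditions for a single uncertain block are given in \cite{Zhang} for regions of the scaled relative graph, and in \cite{Khong} for real sectorial perturbations of complex symmetric sectorial matrices. We know of no converse that passes from independent phase margins to a disk margin uniformly in the number of loops.

This paper proves such a converse. We define a blockwise phase index $\Psi$ and let $R_\star$ be the infimum of $R$ over structured congruences. For nonsingular matrices and full blocks, we show that $\Psi<\pi/2$ if and only if $R_\star<1$, and that in this case
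\[
\Psi\le 2\arctan R_\star\le 28\,\Psi .
\]
Moreover, $1-R_\star$ is then bounded below by a positive function of $\Psi$ alone. Thus phase information certifies something that the scaled passivity index cannot when the margin is at most $90^\circ$, while beyond $90^\circ$ each index controls the other.

The main difficulty is that $\mu$ is not convex, and cannot be replaced by its convex upper bound without an unbounded loss \cite{Treil}. We instead write the gain seen by one block as an average over perturbations that are known to be admissible. Averaging over signs is familiar from distance estimates for operator algebras \cite{Rosenoer}, and passing to a convex hull one variable at a time underlies the mapping theorem \cite{ZD}. Inductions on ratios of partition functions are a standard route to zero-free regions \cite{Barvinok}, and zero-free sectors were used to bound sensitivities in \cite{AASV}. In our argument the coordinate in which the average is taken changes at every step, and the average itself supplies the estimate needed for the next step.

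Section~\ref{sec:problem} states the problems and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:index} contains the two principal estimates, from which Section~\ref{sec:main} derives the main results. Section~\ref{sec:ex} gives examples.

\emph{Notation}: The phase $\angle z$ lies in $(-\pi,\pi]$, with $\angle 0=0$. For a square matrix $A$, $|A|$ is the determinant, $\|A\|$ the largest singular value, $\Re A=(A+A^*)/2$ and $\Im A=(A-A^*)/2j$. Inequalities between Hermitian matrices refer to the semidefinite order. We write $\Co$ for the convex hull and $\RHi$ for the proper, stable, real-rational functions.

\section{Problem Formulation}\label{sec:problem}

Fix block sizes $\chi=(m_1,\dots,m_b)$ with sum $n$, and let
\[
\B=\{\blkdiag(B_1,\dots,B_b): B_k\in\C^{m_k\times m_k}\}.
\]
All blocks are thus full, and blocks of size one are allowed. Repeated scalar blocks are excluded throughout, for a reason given in Section~\ref{sec:ex}. Vectors and matrices are partitioned conformally into blocks $x_k$ and $A_{kl}$. Let $\mathbf\Delta_\chi$ consist of the $\Delta\in\RHi^{n\times n}$ whose frequency response lies in $\B$. Such a $\Delta$ is \emph{admissible} for $G\in\RHi^{n\times n}$ if $(I+G\Delta)^{-1}\in\RHi^{n\times n}$.

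The phase index of a matrix is $\phi(B)=\sup_x|\angle x^*Bx|$, and the structured phase index of \cite{WS} is
\[
\psi(A)=\pi-\inf\{\phi(B): B\in\B,\ |I+AB|=0\}.
\]
Here and in the next definition, an empty infimum is taken to be $\pi$.

\begin{definition}
For $B\in\B$ let $\Phi(B)=\max_k\phi(B_k)$. The \emph{blockwise phase index} of $A\in\C^{n\times n}$ is
\[
\Psi(A)=\pi-\inf\{\Phi(B): B\in\B,\ |I+AB|=0\}.
\]
\end{definition}

We have $\Phi(B)\le\phi(B)$. Equality holds if $\Phi(B)\le\pi/2$, because the corresponding sector is convex. Hence
\begin{equation}\label{eq:compare}
\psi(A)\le\Psi(A)\le\max\{\psi(A),\pi/2\},
\end{equation}
and the two indices agree when $\Psi(A)>\pi/2$.

Recall that $1/\mu(M)$ is the least norm of a $V\in\B$ with $|I+MV|=0$, and that $\mu(M)=0$ if there is no such $V$. The value $\mu(M)$ lies between the spectral radius and the norm of $M$. The scattering matrix and the relative passivity index of $A$ are
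\[
S_A=(I-A)(I+A)^{-1}=2(I+A)^{-1}-I,\qquad R(A)=\mu(S_A),
\]
with $R(A)=\infty$ if $I+A$ is singular. For invertible $X\in\B$, the substitution
\begin{equation}\label{eq:scale}
(A,B)\mapsto(X^*AX,\ X^{-1}BX^{-*})
\end{equation}
preserves $|I+AB|$ and $\Phi(B)$. It therefore preserves $\Psi$, but it does not preserve $R$.

\begin{definition}
The \emph{scaled passivity index} is $R_\star(A)=\inf\{R(X^*AX): X\in\B,\ |X|\ne0\}$.
\end{definition}

Letting $X\to0$ shows that $R_\star\le1$. Equality holds for singular $A$, since $S_{X^*AX}$ then has the eigenvalue $1$.

\begin{problem}\label{p1}
For nonsingular $A$ with $\Psi(A)<\pi/2$, decide whether $\Psi(A)$ controls $R_\star(A)$ uniformly in $\chi$.
\end{problem}

\begin{problem}\label{p2}
Identify the dynamic perturbations that a bound on $\Psi(G(j\omega))$ guarantees to be admissible.
\end{problem}

\section{Mathematical Preliminaries}\label{sec:prelim}

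The map $Y\mapsto S_Y$ is an involution, and $\|S_Y\|<1$ if and only if $\Re Y>0$. Let $K\ge1$ and $r=(K-1)/(K+1)$. Expanding the squares shows that the following conditions on vectors $x,y$ are equivalent:
\begin{equation}\label{eq:three}
\begin{gathered}
\|x-y\|\le r\|x+y\|,\qquad
\|x\|^2+\|y\|^2\le(K+K^{-1})\Re x^*y,\\
\big\|y-\tfrac12(K+K^{-1})x\big\|\le\tfrac12(K-K^{-1})\|x\|.
\end{gathered}
\end{equation}
Let $\A_K$ be the set of square matrices $Y$ for which they hold whenever $y=Yx$. Equivalently, $\|S_Y\|\le r$. Every $Y\in\A_K$ satisfies $K^{-1}I\le\Re Y\le KI$, and for Hermitian $Y$ this condition is also sufficient.

The first lemma is the classical direction, from gain to phase.

\begin{lemma}\label{lem:easy}
Suppose $R(A)\le r<1$, and let $K=(1+r)/(1-r)$.
\begin{enumerate}
\item[(a)] If $x\ne0$ and $y=Ax$, then some pair $(x_k,y_k)$ with $x_k\neq0$ satisfies \eqref{eq:three}. In particular, $A_{kk}\in\A_K$ for every $k$.
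\item[(b)] $\Psi(A)\le2\arctan r$.
\item[(c)] If $B\in\B$ and $\Re B_k>-K^{-2}(\Re A_{kk})^{-1}$ for all $k$, then $|I+AB|\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=x+y\ne0$ and $v=x-y=S_Aa$. If there were no such pair, every $k$ would satisfy $a_k=0$ or $r\|a_k\|<\|v_k\|$. Then $Vv=-a$ for some $V\in\B$ with $r\|V\|<1$. This gives $(I+VS_A)a=0$, contradicting $R(A)\le r$. Taking $x$ supported on one block gives the last claim of (a).

Now suppose $|I+AB|=0$. Choose $x\ne0$ with $x=-By$ and $y=Ax$, and take $k$ from (a). Then $y_k^*B_ky_k=-y_k^*x_k\ne0$. By \eqref{eq:three},
\[
\Re x_k^*y_k\ge\frac{2|x_k^*y_k|}{K+K^{-1}}=\cos(2\arctan r)\,|x_k^*y_k|,
\]
which proves (b). Since \eqref{eq:three} is symmetric in the two vectors, also
$\Re x_k^*y_k\ge K^{-1}\|y_k\|^2\ge K^{-2}y_k^*(\Re A_{kk})^{-1}y_k$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:schwarz}
Let $F$ be a scalar holomorphic function on $\{Y\in\B:\Re Y>0\}$ with $|\Im F|\le h$. Then $|F(Y)-F(I)|\le(2h/\pi)\log K$ for all $Y\in\B\cap\A_K$.
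\end{lemma}

\begin{proof}
Assume $K>1$ and let $r=(K-1)/(K+1)$. The function $\zeta\mapsto F(S_{\zeta S_Y/r})$ on the unit disk equals $F(I)$ at $0$ and $F(Y)$ at $r$. These points are at hyperbolic distance $\log K$. The function is constant or maps into the strip $|\Im z|<h$, whose hyperbolic metric is at least $\pi/2h$ times the Euclidean metric. Apply the Schwarz--Pick lemma.
\end{proof}

For $V\in\B$, let $V^{(k)}$ be $V$ with its $k$th block set to zero. When $I+MV^{(k)}$ is invertible, the gain seen by block $k$ is
\[
M_k(V)=\big[(I+MV^{(k)})^{-1}M\big]_{kk}.
\]
It does not depend on $V_k$, and
\begin{equation}\label{eq:det}
|I+MV|=|I+MV^{(k)}|\;|I+M_k(V)V_k|.
\end{equation}
Suppose next that $V_k=0$ and $l\ne k$. Put $C=(I+MV^{(l)})^{-1}M$ and $\Lambda=C_{ll}=M_l(V)$. Provided the inverses exist, the matrix inversion lemma gives
\begin{equation}\label{eq:affine}
M_k(V)=C_{kk}-C_{kl}\,u_\Lambda(V_l)\,C_{lk},\qquad u_\Lambda(U):=U(I+\Lambda U)^{-1}.
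\end{equation}
Thus, with the other blocks fixed, $M_k$ is an \emph{affine} function of $u_\Lambda(V_l)$.

\section{Blockwise Phase Index}\label{sec:index}

Throughout this section $A$ is nonsingular, and
\[
\Psi(A)<\alpha<\pi/2,\qquad c=\cos\alpha,\qquad \beta=2\alpha/\pi<1 .
\]
In particular, $|I+AB|\ne0$ whenever $\Phi(B)\le\pi-\alpha$. We first select a scaling of $A$, and then bound its passivity index in two ways.

\subsection{Balancing}

Let $\mathbf W$ be the set of $W\in\B$ such that, for each $k$, $\Re(e^{j\gamma_k}W_k)>0$ for some $|\gamma_k|\le\pi/2-\alpha$. This set is open and star-shaped about $I$, and $\Phi(W^{-1})\le\pi-\alpha$ on it. For $W\in\mathbf W$, let $Z_k(W)$ be the gain seen by block $k$ when $M=A$ and $V=W^{-1}$. If $k'$ denotes the remaining indices, this is the Schur complement
\[
Z_k(W)=A_{kk}-A_{kk'}\big((A+W)_{k'k'}\big)^{-1}A_{k'k}.
\]

\begin{lemma}\label{lem:balance}
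Fix $k$ and a unit vector $x$, and let $f(W)=x^*Z_k(W)x$.
\begin{enumerate}
\item[(a)] On $\mathbf W$ we have $f\ne0$ and $|\angle f|\le\alpha$.
\item[(b)] Let $0<P\in\B$, $Y\in\B\cap\A_K$, and $\Gamma=\blkdiag(e^{j\gamma_l}I)$ with $|\gamma_l|\le\pi/2-\alpha$. Then
\begin{equation}\label{eq:harnack}
K^{-\beta}\le\big|f(\Gamma P^{1/2}YP^{1/2})\big/f(\Gamma P)\big|\le K^\beta .
\end{equation}
\item[(c)] After a scaling \eqref{eq:scale}, $\Re Z_l(I)=I$ for every $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $|\angle f(W)|>\alpha$, replace the $k$th block of $W^{-1}$ by $-xx^*/f(W)$. The resulting $B$ has $\Phi(B)\le\pi-\alpha$, and $|I+AB|=0$ by \eqref{eq:det}. This is impossible, so $|\angle f|\le\alpha$. As $x$ was arbitrary, both matrices $\tan\alpha\,\Re Z_k\pm\Im Z_k$ are positive semidefinite.

If $f$ vanishes at one point, it vanishes identically by the open mapping theorem. Both semidefinite matrices then annihilate $x$, so $Z_k(\epsilon I)x=0$ for all $\epsilon>0$. Hence $A+\epsilon I^{(k)}$ is singular for all $\epsilon>0$, contradicting $|A|\ne0$.

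(b) Apply Lemma~\ref{lem:schwarz} to $F(Y)=\log f(\Gamma P^{1/2}YP^{1/2})$, with $h=\alpha$.

(c) For Hermitian $P\in\B\cap\A_K$, parts (a) and (b) give
\[
cK^{-\beta}|f(I)|\le\Re f(P)\le K^\beta|f(I)|.
\]
As $k$ and $x$ vary, $|f(I)|$ stays in a compact subset of $(0,\infty)$. Since $\beta<1$, for large $K$ the map $P\mapsto\blkdiag(\Re Z_l(P))$ sends this compact convex set of matrices into itself. Brouwer's theorem gives a fixed point $P$, and $X=P^{-1/2}$ is the required scaling.
\end{proof}

We call $A$ \emph{balanced} if $\Re Z_l(I)=I$ for every $l$. To pass to scattering variables, let $M=S_A$ and $V=-S_W$ with $W\in\mathbf W$. Then $W(I-V)=I+V$, and
\begin{equation}\label{eq:scatter}
(A+W)(I-V)=(I+A)(I+MV),\qquad M_k(V)=S_{Z_k(W)} .
\end{equation}
The first identity shows that $I+MV$ is invertible. For the second we may take $W_k=I$, so that $V_k=0$. The $(k,k)$ block of $2(A+W)^{-1}=(I-V)(I+MV)^{-1}(I+M)$ then reads $2(I+Z_k(W))^{-1}=I+M_k(V)$.

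\subsection{A linear estimate}

In the next lemma each block is known to be harmless in two balls that touch at the origin. The conclusion provides a ball centered at the origin.

\begin{lemma}\label{lem:strip}
Suppose $|I+MV|\ne0$ for all $V\in\B$ each of whose blocks satisfies
\begin{equation}\label{eq:twoballs}
\Im V_k\ge V_k^*V_k\quad\text{or}\quad-\Im V_k\ge V_k^*V_k .
\end{equation}
If $\|\Re M_{kk}\|\le1/5$ for all $k$, then $\mu(M)\le28$.
\end{lemma}

\begin{proof}
Every $V$ satisfying \eqref{eq:twoballs} has $\|\Im M_k(V)\|\le1$. Otherwise $\tau=x^*M_k(V)x$ has $|\Im\tau|>1$ for some unit vector $x$. The block $V_k=-xx^*/\tau$ then satisfies \eqref{eq:twoballs} and makes \eqref{eq:det} vanish.

Define three sets of blocks:
\[
\mathcal U_0=\{U:\|U\|\le1/28\},\qquad
\mathcal U_\pm=\{T^{-1}:\|T\mp16jI\|\le12\}.
\]
We prove the following by induction on the size of $J\subseteq\{1,\dots,b\}$.

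\smallskip\noindent\emph{Claim.} If $V_l\in\mathcal U_0\cup\mathcal U_+\cup\mathcal U_-$ for $l\in J$, and $V_l=0$ otherwise, then $I+MV$ is invertible, and $\|\Im M_k(V)\|\le1$ and $\|\Re M_k(V)\|\le3$ for $k\notin J$.
\smallskip

The case $J=\emptyset$ is immediate, and the case $J=\{1,\dots,b\}$ gives the lemma.

\emph{Invertibility.} Let $l\in J$ and $\Lambda=M_l(V)$. The claim for $J\setminus\{l\}$ gives $\|\Lambda\|\le4$ and $\|\Im\Lambda\|\le1$. If $V_l\in\mathcal U_0$, then $\|\Lambda V_l\|<1$. If $V_l=T^{-1}\in\mathcal U_\pm$, then $\pm\Im(T+\Lambda)\ge3I$. In both cases $I+MV$ is invertible by \eqref{eq:det}.

\emph{Splitting one block.} Suppose $V_l\in\mathcal U_0$. Then $u=u_\Lambda(V_l)$ has norm at most $1/24$. It is the midpoint of
\[
u_\pm=u\mp\tfrac j{12}I=\mp\tfrac j{12}(I\pm12ju).
\]
If $\|E\|\le1/2$, then $S_E\in\A_3$, which says that $\|(I+E)^{-1}-\frac43I\|\le\frac23$. Hence $\|u_\pm^{-1}\mp16jI\|\le8$. It follows that $V_l^\pm=(u_\pm^{-1}-\Lambda)^{-1}$ lies in $\mathcal U_\pm$, and $u_\Lambda(V_l^\pm)=u_\pm$. By \eqref{eq:affine}, for $k\notin J$ the matrix $M_k(V)$ is the average of the two values obtained on replacing $V_l$ by $V_l^+$ and by $V_l^-$.

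For a sign pattern $\sigma\in\{+,-\}^J$, let $\mathcal U^\sigma$ be the set of $V$ with $V_l\in\mathcal U_{\sigma_l}$ on $J$ and $V_l=0$ elsewhere. Splitting the blocks in turn shows that $M_k(V)$ is a convex combination of values of $M_k$ on $\bigcup_\sigma\mathcal U^\sigma$. If all blocks of $V$ lie in $\mathcal U_0$, it gives more precisely
\begin{equation}\label{eq:tree}
M_k(V)=2^{-|J|}\sum_\sigma M_k(V^\sigma),\qquad V^\sigma\in\mathcal U^\sigma .
\end{equation}
The points $V^\sigma$ depend on $V$, but the weights do not.

\emph{Closing the induction.} Fix $k\notin J$ and a unit vector $x$, and put $F(V)=x^*M_k(V)x$. For a given $\sigma$, substitute $V_l^{-1}=j\sigma_l(I+9Y_l)$ for $l\in J$. If $\Re Y_l>0$, then
\[
-\sigma_l\Im V_l=V_l^*(I+9\Re Y_l)V_l\ge V_l^*V_l .
\]
So $F$ is holomorphic in $Y$ with $|\Im F|\le1$. The set $\mathcal U^\sigma$ corresponds to $Y_l\in\A_3$. By Lemma~\ref{lem:schwarz}, any two values of $F$ on $\mathcal U^\sigma$ differ by at most $(4/\pi)\log3<1.4$.

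Subtract \eqref{eq:tree} for the zero matrix from \eqref{eq:tree} for $V$, term by term. This gives $|F(V)-F(0)|\le1.4$ whenever all blocks of $V$ lie in $\mathcal U_0$. Each $\mathcal U^\sigma$ contains such a point, namely $V_l=(28j\sigma_l)^{-1}I$. Hence $|F-F(0)|\le2.8$ on every $\mathcal U^\sigma$, and there $|\Re F|\le3$ and $|\Im F|\le1$. These bounds pass to convex combinations, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:linear}
If $A$ is balanced and $t=\tan(\alpha/2)\le1/28$, then $R(A)\le28t$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:strip} to $S_A/t$. Write $Z_k(I)=I+jN$, where $N$ is Hermitian and $\|N\|\le\tan\alpha$. By \eqref{eq:scatter}, $\Re(S_A)_{kk}=-N^2(4I+N^2)^{-1}$. Its norm is at most $t^2/(1-t^2)^2\le t/5$.

It remains to prove $|I+S_AV|\ne0$ when each block satisfies $\pm\Im V_k\ge tV_k^*V_k$ for one of the signs. Such a block cannot have the eigenvalue $-1$. So $B=S_V$ exists, and
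\[
(I+AB)(I+V)=(I+A)(I+S_AV).
\]
It suffices to show $\Phi(B)\le\pi-\alpha$. Every vector has the form $y=a+v$ with $v=V_ka$, and
\begin{equation}\label{eq:form}
y^*S_{V_k}y=\|a\|^2-\|v\|^2-2j\Im a^*v .
\end{equation}
This is nonnegative if $v=0$. Otherwise normalize $\|v\|=1$ and let $q=|\Im a^*v|$, so that $\|a\|\ge q\ge t$. The absolute phase of \eqref{eq:form} is then at most $\angle(q^2-1+2jq)=\pi-2\arctan q\le\pi-\alpha$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:strip} uses the determinant only through \eqref{eq:det} and the affine dependence in \eqref{eq:affine}. Both hold for any multi-affine polynomial $p$ with $p(0)=1$, on setting $M_k(V)=(\partial_kp/p)(V^{(k)})$. Thus if $|\Re\partial_kp(0)|\le1/5$ for all $k$, and $p$ has no zero with each variable in one of the disks $|v\mp j/2|\le1/2$, then $p$ has no zero in the polydisk of radius $1/28$.
\end{remark}

\subsection{An estimate for every acute angle}

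When $\alpha$ is close to $\pi/2$, the available half-planes differ only slightly from the right half-plane. We then use unequal weights, and we split the response to one input vector at a time. Put
\[
g=c/2,\quad\gamma=\arctan g,\quad\delta=g^2/5,\quad
\eta=\delta^2/2=c^4/800,\quad K_1=225/(\eta c^2).
\]
Note that $\gamma\le\pi/2-\alpha$, $\cos\gamma\ge8/9$ and $1+2\delta\le\sqrt{1+g^2}$.

\begin{lemma}\label{lem:split}
Let $Z=I+jN$ with $N$ Hermitian and $\|N\|\le\tan\alpha$. If $\|2p-x\|\le(1+\eta)\|x\|$, then
\[
p\in\Co\{(Z+Y)^{-1}x:\ e^{j\gamma}Y\in\A_{K_1}\text{ or }e^{-j\gamma}Y\in\A_{K_1}\}.
\]
\end{lemma}

\begin{proof}
For a square matrix $u$, define
\[
Q_\pm(u)=\Re\big[(1\pm jg)(u^*-u^*Zu)\big]=\Re[(1\pm jg)u^*]-u^*(I\mp gN)u .
\]
Since $g\|N\|\le1/2$, both maps are concave and $Q_\pm(I/2)\ge I/8$. Let $\mathcal H$ be the convex hull of the vectors $ux$, where $\|u\|\le3$ and at least one of $Q_+(u)$, $Q_-(u)$ is positive semidefinite.

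Let $e$ be a unit vector and $|2\zeta-1|\le1+2\delta$. Put $h_\pm=1\mp g\,e^*Ne$ and $\zeta_\pm=(2\zeta\pm jg)/(2h_\pm)$. Then $|\zeta_\pm|\le3$, and
\[
Q_\pm(\zeta_\pm ee^*)=\frac{1+g^2-|2\zeta-1|^2}{4h_\pm}\,ee^*\ge0,\qquad
\zeta=\frac{h_+}2\zeta_++\frac{h_-}2\zeta_- .
\]
As $h_++h_-=2$, we obtain $\zeta ee^*x\in\mathcal H$.

Let $\mathcal E=\{v:\|2v-x\|\le\|x\|\}$. Every $v\in\mathcal E$ equals $\zeta ee^*x$ for some unit $e$ and some $|2\zeta-1|\le1$; for $v\neq0$, take $e=v/\|v\|$ and $\zeta=\|v\|^2/v^*x$. The previous paragraph applies to both $(1+\delta)\zeta$ and $-\delta\zeta$. So $\mathcal H$ contains $(1+\delta)\mathcal E$ and $-\delta\mathcal E$, and hence also
\[
\frac{1+\delta}{1+2\delta}(1+\delta)\mathcal E+\frac{\delta}{1+2\delta}(-\delta\mathcal E)
=\Big\{v:\|2v-x\|\le\Big(1+\frac{2\delta^2}{1+2\delta}\Big)\|x\|\Big\}.
\]
The factor on the right is at least $1+3\eta\ge(1+\eta)/(1-\eta)$. Therefore $p\in(1-\eta)\mathcal H+\eta x/2$. By concavity, $p$ is a convex combination of vectors $ux$ with $\|u\|\le3$ and $Q_\pm(u)\ge\eta I/8$ for one of the signs.

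Such a $u$ is invertible. With $Y=u^{-1}-Z$ and $\|Z\|\le1/c$, we get
\[
u^*(I+Y^*Y)u\le\big(9+(1+3/c)^2\big)I\le\frac{25}{c^2}I,\qquad
u^*\Re(e^{\pm j\gamma}Y)u=\cos\gamma\;Q_\pm(u)\ge\frac\eta9I .
\]
Thus $I+Y^*Y\le K_1\Re(e^{\pm j\gamma}Y)$, and $e^{\pm j\gamma}Y\in\A_{K_1}$.
\end{proof}

\begin{lemma}\label{lem:acute}
If $A$ is balanced, then $R(A)\le1-(c/5)^{22/(1-\beta)}$.
\end{lemma}

\begin{proof}
Let $M=S_A$, and put
\[
K=(4K_1/c^3)^{1/(1-\beta)},\qquad\lambda=\frac{K-1}{K+1},\qquad\rho=\sqrt{1+2\eta/K^2}.
\]
Then $1-\lambda\rho\ge2/(K+1)-\eta/K^2\ge1/K$. Let $\mathcal L$ be the set of matrices $\Lambda$ with $\|\Lambda\|\le\lambda$ and $\phi(S_\Lambda)\le\alpha$. By the identity \eqref{eq:form}, $\Lambda\in\mathcal L$ exactly when, for each $a$, the vector $v=\Lambda a$ satisfies
\begin{equation}\label{eq:lens}
\|v\|\le\lambda\|a\|,\qquad 2|\Im a^*v|\le\tan\alpha\,(\|a\|^2-\|v\|^2).
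\end{equation}
Both conditions are convex in $v$.

Call a block \emph{good} if it equals $-S_{W_l}$, where
\[
W_l=e^{\pm j\gamma}H_l^{1/2}Y_lH_l^{1/2},\qquad K^{-1}I\le H_l\le KI,\qquad Y_l\in\A_{K_1}.
\]
Since $e^{\pm j\gamma}I\in\A_2$, the zero block is good.

\smallskip\noindent\emph{Claim.} If every block of $V$ is good or has norm at most $\rho$, then $I+MV$ is invertible and $M_k(V)\in\mathcal L$ for all $k$.
\smallskip

We use induction on the number of blocks that are not good.

\emph{All blocks good.} Here $V=-S_W$ with $W=\Gamma H^{1/2}YH^{1/2}\in\mathbf W$, so \eqref{eq:scatter} applies. Let $f$ be as in Lemma~\ref{lem:balance}. Use \eqref{eq:harnack} to compare $W$ with $\Gamma H$, then $\Gamma H=H^{1/2}\Gamma H^{1/2}$ with $H$, and then $H$ with $I$. This gives $L^{-1}\le|f(W)/f(I)|\le L$ with $L=2K_1K^\beta$.

Balancing gives $1\le|f(I)|\le1/c$. So $Z=Z_k(W)$ has real part $P$ with $(c/L)I\le P\le(L/c)I$. Writing $Z=P^{1/2}(I+jN)P^{1/2}$ with $\|I+jN\|\le1/c$, we find
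\[
I+Z^*Z\le(L/c+L/c^3)P\le4K_1c^{-3}K^\beta P=KP .
\]
Hence $Z\in\A_K$ and $M_k(V)=S_Z\in\mathcal L$.

\emph{Inductive step.} Suppose $V_l$ is not good. By induction, $I+MV^{(l)}$ is invertible and $\|M_l(V)V_l\|\le\lambda\rho<1$. So $I+MV$ is invertible by \eqref{eq:det}.

Now fix $k$. If $V_k$ is not good, $M_k(V)=M_k(V^{(k)})\in\mathcal L$ by induction. Otherwise $k\ne l$, and we may assume $V_k=0$. Use \eqref{eq:affine}, in which $\Lambda\in\mathcal L$. Fix a vector $a$ and let $z=C_{lk}a$. It suffices to prove
\begin{equation}\label{eq:goal}
u_\Lambda(V_l)z\in\Co\{u_\Lambda(U)z:U\text{ good}\}.
\end{equation}
Indeed, $M_k(V)a$ is then a convex combination of vectors that satisfy \eqref{eq:lens} by induction. The induction and \eqref{eq:det} also show that $u_\Lambda(U)$ exists for good $U$.

Put $Z=S_\Lambda\in\A_K$, $H=\Re Z$ and $x=(I+Z)z$. For a block $U$, let
\[
d=(I+\Lambda U)^{-1}z,\qquad p=(I-U)d,\qquad w=(I+U)d .
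\]
Direct calculation gives $p=z-(I+\Lambda)u_\Lambda(U)z$ and $Zp+w=x$. Thus $p$ and $u_\Lambda(U)z$ are related by an invertible affine map, and $p=(Z+W_l)^{-1}x$ when $U=-S_{W_l}$. Moreover,
\[
\|2H^{1/2}p-H^{-1/2}x\|^2=x^*H^{-1}x-4\Re p^*w=x^*H^{-1}x+4(\|Ud\|^2-\|d\|^2).
\]
For $U=0$ this yields $4\|z\|^2\le x^*H^{-1}x$. For $U=V_l$ we have $\|d\|\le K\|z\|$, so the right side is at most
\[
x^*H^{-1}x+4(\rho^2-1)K^2\|z\|^2\le(1+\eta)^2x^*H^{-1}x .
\]
Apply Lemma~\ref{lem:split} to $H^{-1/2}ZH^{-1/2}$, $H^{1/2}p$ and $H^{-1/2}x$. It expresses $p$ as a convex combination of vectors $(Z+W_l)^{-1}x$ with $-S_{W_l}$ good. This proves \eqref{eq:goal} and the claim.

Consequently $\mu(M)\le1/\rho\le1-\eta/(2K^2)$. The stated bound follows from $\eta/2=c^4/1600$, $K^{1-\beta}=720000/c^9$ and $1600\cdot720000^2<5^{22}$.
\end{proof}

\section{Main Results}\label{sec:main}

For $0\le\alpha<\pi/2$, define
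\[
\bar r(\alpha)=\min\Big\{28\tan\frac\alpha2,\ \ 1-\Big(\frac{\cos\alpha}5\Big)^{22\pi/(\pi-2\alpha)}\Big\}<1 .
\]
The first theorem answers Problem~\ref{p1}.

\begin{theorem}\label{thm:main}
Let $\chi$ consist of any number of full blocks of any sizes, and let $A$ be nonsingular. Then $\Psi(A)<\pi/2$ if and only if $R_\star(A)<1$. In that case
\begin{equation}\label{eq:main}
\tan\frac{\Psi(A)}2\le R_\star(A)\le\bar r(\Psi(A)),
\end{equation}
and in particular $\Psi(A)\le2\arctan R_\star(A)\le28\,\Psi(A)$.
\end{theorem}

\begin{proof}
If $R_\star(A)<1$, Lemma~\ref{lem:easy}(b) and the invariance of $\Psi$ give $\Psi(A)\le2\arctan R_\star(A)<\pi/2$.

Conversely, let $\Psi(A)<\alpha<\pi/2$. Lemma~\ref{lem:balance} provides a balanced matrix $X^*AX$. Lemmas~\ref{lem:linear} and \ref{lem:acute} give
\begin{equation}\label{eq:balanced}
R(X^*AX)\le\bar r(\alpha),
\end{equation}
the former being needed only when $28\tan(\alpha/2)<1$. Let $\alpha$ decrease to $\Psi(A)$. The last assertion uses $\arctan28t\le28\arctan t$.
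\end{proof}

Two consequences show that a margin beyond $90^\circ$ limits the coupling between loops. The first concerns positive definite matrices, all of which have $\psi=0$.

\begin{corollary}\label{cor:pd}
Let $A>0$, and let $\kappa$ be the infimum of the condition number of $X^*AX$ over invertible $X\in\B$. Then $\Psi(A)<\pi/2$ and, with $r=\bar r(\Psi(A))$,
\[
\Psi(A)\le\arcsin\frac{\kappa-1}{\kappa+1}\le28\,\Psi(A),\qquad
\kappa\le\Big(\frac{1+r}{1-r}\Big)^2 .
\]
\end{corollary}

\begin{proof}
The matrix $S_{X^*AX}$ is Hermitian, so its $\mu$ equals its norm. Optimizing a scalar factor in $X$ gives $R_\star=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Hence $\sin(2\arctan R_\star)=(\kappa-1)/(\kappa+1)$, and Theorem~\ref{thm:main} applies.
\end{proof}

The second bounds the interaction measure of \cite{GM}.

\begin{corollary}
Let all blocks have size one, and let $A$ be nonsingular with $\Psi(A)<\pi/2$. Then its diagonal part $\tilde A$ is invertible, and
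\[
\mu(\tilde A^{-1}A-I)\le\frac{4r}{(1-r)^2},\qquad r=\bar r(\Psi(A)).
\]
\end{corollary}

\begin{proof}
Scaling changes $E=\tilde A^{-1}A-I$ by a diagonal similarity, which preserves $\mu$. By \eqref{eq:balanced} and a limit in $\alpha$, it suffices to treat $R(A)\le r<1$. Let $K=(1+r)/(1-r)$. For $x\ne0$, Lemma~\ref{lem:easy}(a) gives a $k$ with $x_k\ne0$ and $(Ax)_k/x_k\in\A_K$. Every diagonal entry also lies in this disk, which has diameter $K-K^{-1}$ and distance $K^{-1}$ from zero. So $|(Ex)_k|\le(K^2-1)|x_k|$. Thus $x=-VEx$ forces $(K^2-1)\|V\|\ge1$, and $K^2-1=4r/(1-r)^2$.
\end{proof}

The second theorem addresses Problem~\ref{p2}. Condition (iii) shows that a blockwise phase margin beyond $90^\circ$ tolerates a shortage of passivity in all blocks at once, by a relative amount that is independent of $\chi$.

\begin{theorem}\label{thm:system}
Let $G\in\RHi^{n\times n}$, and let $\chi$ consist of full blocks.
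\begin{enumerate}
\item[(a)] A perturbation $\Delta\in\mathbf\Delta_\chi$ is admissible if, at each $\omega\in[0,\infty]$, the matrices $A=G(j\omega)$ and $B=\Delta(j\omega)$ satisfy one of the following:
\begin{enumerate}
\item[(i)] $\|B\|\,\mu(A)<1$;
\item[(ii)] $\Phi(B)+\Psi(A)<\pi$;
\item[(iii)] $A$ is nonsingular and, for some $\alpha$ with $\Psi(A)<\alpha<\pi/2$,
\[
\Re B_k>-\Big(\frac{1-\bar r(\alpha)}{1+\bar r(\alpha)}\Big)^2(\Re A_{kk})^{-1}\quad\text{for all }k .
\]
\end{enumerate}
\item[(b)] Let $\pi/2<\theta<\pi$. Suppose that every $\Delta\in\mathbf\Delta_\chi$ with $\Phi(\Delta(j\omega))<\theta$ on $[0,\infty]$ is admissible. Then $\Psi(G(j\omega))\le\pi-\theta$ for all $\omega\in(0,\infty)$. At each such frequency where $G(j\omega)$ is nonsingular, $R_\star(G(j\omega))\le\bar r(\pi-\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each condition implies $|I+AB|\ne0$. For (i) and (ii) this holds by definition. Condition (iii) is invariant under \eqref{eq:scale}, so \eqref{eq:balanced} and Lemma~\ref{lem:easy}(c) apply. Each condition also persists when $B$ is replaced by $\tau B$ with $\tau\in[0,1]$. Thus $|I+\tau G\Delta|$ never vanishes on the extended imaginary axis. By the argument principle, its number of right half-plane zeros is independent of $\tau$, and so equals zero.

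(b) If $\Psi(G(j\omega_0))>\pi-\theta$, the Appendix constructs an inadmissible $\Delta$ in the stated class. The last assertion follows from Theorem~\ref{thm:main}, as $\bar r$ is increasing.
\end{proof}

\section{Examples}\label{sec:ex}

Consider the static plant $A=\left[\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right]$ with $0<a<1$ and two blocks of size one. It has $\psi(A)=0$. Let $\alpha=\arcsin a$ and $w=-e^{j\alpha}\cos\alpha$. Then $|1+w|=a$, so $B=\diag(w,\bar w)^{-1}$ makes $I+AB$ singular. With Corollary~\ref{cor:pd}, this gives $\Psi(A)=2\arctan R_\star(A)=\alpha$. The lower bound in \eqref{eq:main} is therefore attained at every acute angle. For $a=\sqrt3/2$, the margin $\pi-\psi$ is $180^\circ$ and the blockwise margin is $120^\circ$. The lead--lag pair
\[
\Delta=2\diag(\ell^2,\ell^{-2}),\qquad\ell(s)=\frac{1+(2+\sqrt3)s}{2+\sqrt3+s},
\]
has phase at most $120^\circ$ in each loop and produces closed loop poles at $\pm j$.

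The rotating body studied in \cite{WS} has $T(s)=\frac1{s+1}\left[\begin{smallmatrix}1&a\\-a&1\end{smallmatrix}\right]$, where we take $a>0$. The matrix $T(j\omega)$ is a positive multiple of a unitary matrix, and the largest absolute phase of its eigenvalues is $\alpha=\arctan a+\arctan\omega$. Scalar perturbations give $\psi\ge\alpha$, and scalar scaling gives $R_\star\le\tan(\alpha/2)$. For $0\le\omega<1/a$ we have $\alpha<\pi/2$, so $\psi=\Psi=2\arctan R_\star=\alpha$. On this band the scaled passivity index recovers the whole phase margin. For $\omega\ge1/a$, Theorem~\ref{thm:main} gives $R_\star=1$.

The two indices do not determine each other exactly. For $A=\left[\begin{smallmatrix}1&a\\ja&1\end{smallmatrix}\right]$, the Appendix shows that
\[
\liminf_{a\downarrow0}\frac{R_\star(A)}{\tan(\Psi(A)/2)}\ge\sqrt2 .
\]
So $28$ cannot be replaced by a constant below $\sqrt2$.

Finally, Theorem~\ref{thm:main} fails for every structure with a repeated scalar block. Let $A$ be the identity, except for one diagonal entry $\kappa>1$ inside that block. Then $\Psi(A)=0$. Every structured congruence of $A$ has two positive eigenvalues with ratio $\kappa$, so $R_\star(A)\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which tends to one.

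\section{Conclusion}

Bounding the phase of each block separately leaves the structured phase index unchanged for margins below $90^\circ$. For larger margins, nonsingular frequency responses and full blocks, the resulting index is equivalent to the scaled passivity index, with estimates that do not depend on the block structure.

The upper estimates are not sharp. The linear one is informative only for $\Psi$ below about $4^\circ$, and its best constant lies in $[\sqrt2,28]$. The estimate for general acute angles establishes uniformity but is too weak for numerical use. We do not know whether $1-R_\star$ can be bounded below by a constant times a fixed power of $\pi/2-\Psi$.

\section{Appendix}

\subsection{A destabilizing perturbation}

Let $A=G(j\omega_0)$ with $0<\omega_0<\infty$ and $\Psi(A)>\pi-\theta$. Choose $B\in\B$ and $\theta'\in(\pi/2,\theta)$ with $|I+AB|=0$ and $\Phi(B)\le\theta'$. The numerical range of $B_k$ is convex and misses the open convex cone $\{|\angle z|>\theta'\}$. Separating the two gives $\Re(e^{j\gamma_k}B_k)\ge0$ for some $|\gamma_k|\le\theta'-\pi/2$.

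For small $\epsilon>0$, the matrix $A(B+\epsilon I)$ has an eigenvalue $-1/\zeta$ with $\zeta$ near $1$. Replace $B$ by $\zeta(B+\epsilon I)$. Then $|I+AB|=0$, $\Phi(B)<\theta$, and no block has zero in its numerical range.

Take $y\ne0$ with $(I+AB)y=0$, and let $\vartheta_k=\angle y_k^*B_ky_k$. There is a $P_k>0$ with $e^{j\vartheta_k}P_ky_k=B_ky_k$. Indeed, if $y_k\ne0$ and $v=e^{-j\vartheta_k}B_ky_k$, we may take $P_k=vv^*/y_k^*v+I-y_ky_k^*/y_k^*y_k$. Write $P_k=P_k'+jP_k''$ with real matrices $P_k',P_k''$. Put $a_k=\tan((\pi+\vartheta_k)/4)$ and $z=(s-\omega_0)/(s+\omega_0)$, and define
\[
\Delta_k(s)=\Big(\frac{\omega_0+a_ks}{a_k\omega_0+s}\Big)^2\big(P_k'+h(s)P_k''\big),\qquad
h(s)=\sum_{i=0}^m\frac{(-1)^iz^{2i+1}}{2i+1}\Big/\sum_{i=0}^m\frac1{2i+1}.
\]
The scalar factor equals $e^{j\vartheta_k}$ at $j\omega_0$, and its absolute phase on the imaginary axis is at most $|\vartheta_k|$. Since $h(j\omega_0)=j$, we have $\Delta(j\omega_0)y=By$. Thus $\Delta\in\mathbf\Delta_\chi$ is inadmissible.

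On the imaginary axis $|h|\le1$, so the Hermitian part of $P_k'+hP_k''$ is a convex combination of $P_k$ and $\overline{P_k}$. Its skew-Hermitian part is $(\Re h)P_k''$. This tends to zero uniformly as $m\to\infty$, because the Fourier partial sums of a square wave are uniformly bounded. Hence $\Phi(\Delta(j\omega))<\theta$ on $[0,\infty]$ for large $m$.

\subsection{A lower bound on the constant}

Let $A=\left[\begin{smallmatrix}1&a\\ja&1\end{smallmatrix}\right]$ with $a>0$ small. Define $\alpha$ by $\tan\alpha=a/(\sqrt2-a)$, that is, $\sin\alpha=a\cos(\pi/4-\alpha)$. Suppose that $B$ is diagonal, $\Phi(B)<\pi-\alpha$ and $|I+AB|=0$. Then both entries of $B$ are nonzero, and $(1+B_1^{-1})(1+B_2^{-1})=ja^2$. For suitable signs, the numbers $\xi_k=e^{\pm j(\pi/2-\alpha)}(1+B_k^{-1})$ have real parts exceeding $\sin\alpha$. Hence
\[
\Re\sqrt{\xi_1\xi_2}\ge\sqrt{\Re\xi_1\,\Re\xi_2}>\sin\alpha .
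\]
But $\sqrt{\xi_1\xi_2}=\pm ae^{j(\pi/4+m(\pi/2-\alpha))}$ with $m\in\{-1,0,1\}$, and its real part is at most $a\cos(\pi/4-\alpha)$. This contradiction gives $\Psi(A)\le\alpha=(1+o(1))a/\sqrt2$.

Now let $X$ be diagonal with $r=R(X^*AX)<1$. Let $\lambda_1,\lambda_2$ be the eigenvalues of $X^*AX$, and put $s_i=(1-\lambda_i)/(1+\lambda_i)$, so that $|s_i|\le r$. The trace and determinant show that, for some real $\tau$,
\[
\Big(\frac{s_2-s_1}{1-s_1s_2}\Big)^2=\Big(\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}\Big)^2=1-\tau(1-ja^2).
\]
The right side has modulus at least $a^2/\sqrt{1+a^4}$. Thus $2r/(1-r^2)\ge a(1+a^4)^{-1/4}$, and $R_\star(A)\ge(1-o(1))a/2$.

\end{document}
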